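# LOWER BOUNDS FOR THE VARIATIONAL APPROXIMATION OF THE EFFECTIVE HAMILTONIAN IN ARBITRARY LINEAR TRIAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective Hamiltonian of a convex Hamilton–Jacobi equation on $\mathbb T^n$ can be approximated by restricting its inf-sup formula to a linear space of dimension $N$, with the supremum evaluated exactly. Lower bounds valid for every such space are proved. For an explicit mechanical Hamiltonian with a trigonometric polynomial potential, the least possible worst-case error over its translates has exact order $N^{-2/n}/\log N$. Under a scale of convexity and regularity assumptions indexed by $0<\alpha\le2$, trigonometric polynomials give the error $O(N^{-\alpha/n})$, and no linear space gains more than a factor $\log N$ in the worst case. If the space is tailored to one Hamiltonian and must serve a $d$-dimensional cube of momenta, the error $O(N^{-2/d})$ is always attainable. An analytic, uniformly convex example on $\mathbb T^{2d}$ has optimal error of order $N^{-2/d}/\log N$.

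**Key words.** Hamilton–Jacobi, homogenization, calculus of variations, lower bounds, Kolmogorov widths

**AMS subject classifications.** 35, 41, 49, 65

## 1. Introduction.

Let $H(p,x)$ be continuous, convex in $p$, and periodic in $x$. For $P\in\mathbb R^n$, the cell problem asks for a number $\lambda$ and a periodic viscosity solution $u$ of

$$H(P+Du,x)=\lambda. \tag{HB}$$

Under the usual hypotheses $\lambda$ is the *effective Hamiltonian* [CIPP98],

$$\bar H(P)=\inf_{\phi\in C^1(\mathbb T^n)}\ \sup_x H(P+D\phi,x). \tag{1}$$

We take (1) as the definition of $\bar H$.

Gomes and Oberman [GO04] turned (1) into a finite dimensional convex program by taking $\phi$ piecewise linear on a mesh of size $h$. They bounded the error by $O(h)$, $O(h^{1/2})$, or $o(1)$, according as (HB) has a $C^2$, a Lipschitz, or a continuous solution.

Their reduction works for any *trial space*, by which we mean a finite dimensional linear space $W$ of Lipschitz functions on $\mathbb T^n$. Set

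$$\bar H_W(P)=\inf_{\phi\in W}\operatorname*{esssup}_x H(P+D\phi,x),\qquad \mathcal E(H,P;W)=\bar H_W(P)-\bar H(P).$$

Mollification shows that $\mathcal E\ge0$. The method never has to compute $u$, so one might hope that a well chosen space gives high order, or even spectral, accuracy for analytic $H$. We show that no space does, and we determine the best exponents.

A space that contains a solution of (HB) is exact, so a lower bound must involve a family of problems. We use the translates $H_a(p,x)=H(p,x-a)$ of one Hamiltonian. They differ only in the choice of origin. Write $h=N^{-1/n}$, where $N$ bounds the dimension of $W$. Under the hypotheses stated in section 2.1, the results are as follows.

| Assumption | Error of trigonometric polynomials | Error of any $W$, for half the translates of one example |
|---|---|---|
| $H\in C^2$, superlinear, $D^2_{pp}H>0$ | $O(h^2)$ | $\ge c\,h^2/\log N$ |
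| $H\in C^2$, convexity of power $m>2$, Lipschitz solution | $O(h^{m/(m-1)})$ | $\ge c\,h^{m/(m-1)}/\log N$ |
| $H\in C^1$, Lipschitz solution | $O(h)$ | $\ge c\,h/\log N$ |
| $D_xH$ of linear growth, $C^{0,\alpha}$ solution, $\alpha<1$ | $O(h^\alpha)$ | $\ge c\,h^\alpha/\log N$ |

The last column is the main result (Theorem 4.4). In particular, a change of trial space raises the exponent $1/2$ of [GO04] to $1$, and no further. The example in the first row is $\frac12|p|^2+V(x)$ with $V$ a trigonometric polynomial, and for it the lower bound is attained, logarithm included (Theorem 5.1).

In practice one fixes $H$ and computes $\bar H(P)$ for many $P$, and then $W$ may be tailored to $H$. For $P$ in a $d$-dimensional cube we show that the error $O(N^{-2/d})$ is always attainable. We also give an analytic Hamiltonian on $\mathbb T^{2d}$ whose optimal error has order $N^{-2/d}/\log N$ (Theorem 5.3).

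The lower bounds concern the exact supremum in $x$, and spaces that are not adapted to the individual member of the family. They do not cover schemes that sample $H$ only at nodes. In the last three rows of the table a gap of one logarithm remains.

**1.1. Earlier work.** Further *error estimates* for effective Hamiltonians are in [CCG08], and other numerical methods are reviewed in [CC16]. For Tonelli Hamiltonians, Bernard [Ber07] constructed $C^{1,1}$ critical subsolutions. Interpolating them gives the rate $O(h)$ for the scheme of [GO04]. He also observed that, at the edge of the flat part of $\bar H$, the pendulum has no $C^2$ critical subsolution. Our first example is a curved version of his. We know of no earlier lower bound for (1) that holds for arbitrary trial spaces.

In *model reduction*, moving singularities are known to make the Kolmogorov widths of a family of solutions decay slowly [OR16, GU19]. Siegel and Xu [SX21] found the $L^2$ widths of families of functions singular along hyperplanes. Proposition 4.1 is an estimate of this kind, and it uses the averaging argument of Ismagilov [Ism68].

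A width estimate does not by itself bound $\mathcal E$, because an accurate value need not come from an accurate solution. In our first example, convexity shows that an error $\epsilon$ in the value allows an error of about $\sqrt\epsilon$ in $Du$. This would lead only to the exponent $3$. The sharp exponent $2$ comes from a much stronger $L^1$ estimate along a family of closed curves, which controls the frequencies in a cone around their direction.

## 2. Solvability and approximation by trigonometric polynomials.

**2.1. Hypotheses.** Throughout, $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, all tori have measure one, $x=(x_1,x')$, and $f_a=f(\cdot-a)$. Positive constants $c,C$ may depend on the Hamiltonian and the momenta under consideration, but never on $W$, $N$, $K$, $a$, or $\epsilon$.

We say that $(H,P)$ is *of type $\alpha$* if (HB) has a viscosity solution $u$ for some $\lambda$ and the corresponding condition below holds.

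* For $0<\alpha<1$: $H\in C^1$, $|D_xH|\le C(1+|p|)$, and $u\in C^{0,\alpha}$.
* For $\alpha=1$: $H\in C^1$ and $u$ is Lipschitz.
* For $1<\alpha\le2$: $H\in C^2$, $u$ is Lipschitz, and on each bounded set of momenta there is $\theta>0$ such that

$$H(q,x)\ge H(p,x)+D_pH(p,x)\cdot(q-p)+\theta|q-p|^m,\qquad \frac1m=1-\frac1\alpha. \tag{2}$$

A Tonelli Hamiltonian is of type 2 for every $P$.

**2.2. Approximation.** Let $W_K$ be the space of trigonometric polynomials of degree at most $K$ in each variable. Its dimension is $(2K+1)^n$. It contains a product $J_K$ of Jackson kernels [DL93, Chapter 7], which is even and nonnegative and satisfies

$$\int J_K=1,\qquad \int_{[-\pi,\pi]^n}|y|^2J_K(y)\,dy\le CK^{-2}. \tag{3}$$

PROPOSITION 2.1. *If $(H,P)$ is of type $\alpha$, then $\lambda=\bar H(P)$ and $\mathcal E(H_a,P;W_K)\le CK^{-\alpha}$ for all $a$ and all integers $K\ge1$.*

*Proof.* Testing (HB) at a minimum of $u-\phi$ gives $\lambda\le\bar H(P)$. Since $W_K$ is translation invariant, it remains to show that $\bar H_{W_K}(P)\le\lambda+CK^{-\alpha}$.

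Suppose $\alpha\ge1$. Fix $x$, and put $p(y)=P+Du(x-y)$ and $\bar p=\int pJ_K=P+D(J_K*u)(x)$. Then $H(p(y),x-y)=\lambda$ for almost every $y$. If $\alpha=1$, we have $H(p(y),x)\le\lambda+C|y|$, and Jensen's inequality gives the claim.

If $\alpha>1$, Taylor's formula gives

$$H(p(y),x)\le\lambda+D_xH(\bar p,x)\cdot y+C|p(y)-\bar p|\,|y|+C|y|^2.$$

Integrate against $J_K$. The linear term drops out, so (2) and Young's inequality yield

$$H(\bar p,x)-\lambda\le\int\big(C|p-\bar p|\,|y|-\theta|p-\bar p|^m+C|y|^2\big)J_K\le C\int|y|^\alpha J_K\le CK^{-\alpha}.$$

Suppose $\alpha<1$, and let $v(x)=\max_z\,[u(z)-K^{2-\alpha}|x-z|^2]$. Every maximizer has $|z-x|\le C/K$, so $v$ is Lipschitz with $|Dv|\le CK^{1-\alpha}$. Where $v$ is differentiable, $Dv(x)$ is a supergradient of $u$ at $z$, and thus $H(P+Dv(x),z)\le\lambda$. Consequently

$$H(P+Dv(x-y),x)\le\lambda+CK^{1-\alpha}(K^{-1}+|y|)$$

for almost every $y$. Jensen's inequality shows that $J_K*v$ has the required property. □

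## 3. Examples.

In this section we construct one pair of each type. All the solutions are functions of a single angle variable, whose level sets are curved and whose gradient lines are closed.

**3.1. A curved angle variable.** Let

$$g(x')=\sum_{j=2}^n(1-\cos x_j),\qquad G(x)=\cos x_1+\eta\,g(x')\sin^2x_1 .$$

For small $\eta>0$ we have $1-G^2=A^2\sin^2x_1$, where $A=(1-2\eta g\cos x_1-\eta^2g^2\sin^2x_1)^{1/2}$ is analytic and positive. The equation

$$e^{is}=G+iA\sin x_1$$

defines a real analytic function $s$ on $\mathbb R^n$ such that $s-x_1$ is periodic, odd in $x_1$, and $O(\eta)$ in $C^1$. Note that $G=\cos s$. Fix $\eta>0$ so small that $|Ds-e_1|\le1/10$, and put

$$B=Ds/|Ds|^2,\qquad\text{so that}\quad |B-e_1|\le1/9 .$$

LEMMA 3.1. *Let $X(t,y)$ be the integral curve of $B$ with $X(0,y)=(0,y)$. Then $s(X(t,y))=t$, and $X$ induces a diffeomorphism of $\mathbb T\times\mathbb T^{n-1}$ onto $\mathbb T^n$.*

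*Proof.* The first claim follows from $B\cdot Ds=1$. Write $x^*=(-x_1,x')$. Since $s$ is odd in $x_1$, we have $B(x^*)=-B(x)^*$, and so $X(-t,y)=X(t,y)^*$. The level sets $\{s=\pm\pi\}$ are the planes $\{x_1=\pm\pi\}$. Hence $X(\pi,y)$ and $X(-\pi,y)$ are the same point of the torus, and every orbit has period $2\pi$. The inverse map is obtained by recording $s(x)$ and flowing back to $\{x_1=0\}$. □

Near $(\pi/2,0)$ the hypersurface $\Sigma=\{s=\pi/2\}$ is the graph

$$x_1=\pi/2+\tfrac\eta2|x'|^2+O(|x'|^4).$$

Its Gaussian curvature is therefore nonzero on a small patch. Let $\sigma$ be a probability measure on $\Sigma$ with a smooth density compactly supported in this patch. The decay theorem for such measures [Ste93, Chapter VIII, section 3] gives

$$|\hat\sigma(k)|\le C|k|^{-(n-1)/2}. \tag{4}$$

If $n=1$, then $\sigma$ is a point mass and (4) is trivial.

Given a nonnegative *profile* $F\in L^1(\mathbb T)$, define

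$$\Phi(t)=\int_{\pi/2}^tF,\qquad U=\Phi(s),\qquad P=\Big(\int_{\mathbb T}F\Big)e_1,\qquad u=U-P\cdot x. \tag{5}$$

Then $u$ is periodic and $P+Du=F(s)Ds$. In each example below, $u$ solves (HB) with $\lambda=0$. Thus $\bar H(P)=0$ by Proposition 2.1.

**3.2. Strictly convex Hamiltonians.**

*Example* 1 (mechanical, $\alpha=2$). Let

$$H(p,x)=\tfrac12|p|^2+V(x),\qquad V=-\tfrac12G^2|DG|^2,\qquad F(t)=\tfrac12|\sin2t|.$$

The potential is a trigonometric polynomial, and $V=-\frac12F(s)^2|Ds|^2$. Here $P=e_1/\pi$, and $u$ is a $C^{1,1}$ solution.

*Example* 2 (power law with drift, $1<\alpha<2$). Let $m=\alpha/(\alpha-1)$, $\kappa(r)=r^m$, and

$$H(p,x)=\kappa\big(|p|/|Ds|\big)-G\,B\cdot p. \tag{6}$$

This Hamiltonian is $C^2$, satisfies (2), and is analytic when $m$ is an even integer. The profile $F(t)=(\cos t)_+^{\alpha-1}$ gives a $C^1$ solution.

**3.3. Nonstrictly convex Hamiltonians.**

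*Example* 3 (coercive, $\alpha=1$). Take (6) with $\kappa(r)=r^2\kappa_0(r)$, where $\kappa_0\ge0$ is smooth and convex on $[0,\infty)$ and vanishes exactly on $[0,1]$. Then $H$ is $C^\infty$, convex, and superlinear. Let

$$F(t)=\max\{r\ge0:\ \kappa(r)\le r\cos t\}.$$

This is a bounded nondecreasing function of $\cos t$. It vanishes for $\cos t<0$, is continuous for $\cos t>0$, and tends to $1$ as $\cos t\downarrow0$. Thus $u$ is a classical solution where $G\ne0$. Where $G=0$, all subgradients and supergradients of $U$ lie on the segment $[0,1]Ds$, on which $H=0$. So $u$ is a Lipschitz viscosity solution.

*Example* 4 (noncoercive, $0<\alpha<1$). Let $\gamma$ be smooth, even, and convex, with $\gamma=0$ on $[-\frac12,\frac12]$, $\gamma(1)=1$, and $\gamma'$ bounded. Let

$$H(p,x)=|G|^\alpha\,\gamma\big(|G|^{1-\alpha}\xi\big)-G\xi,\qquad \xi=p_1/\partial_1s. \tag{7}$$

The first term vanishes near every point $(p,x)$ with $G(x)=0$, so $H$ is $C^\infty$. As a function of $(\xi,G)$ it satisfies $|\partial_\xi H|\le C$ and $|\partial_GH|\le C|\xi|$. Hence $|D_xH|\le C|p|$.

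Let $F(t)=(\cos t)^{\alpha-1}$ where $\cos t>0$, and $F=0$ elsewhere. Then $u\in C^{0,\alpha}$, and $u$ is a classical solution where $G\neq0$. Where $G=0$, the function $H(\cdot,x)$ vanishes identically. So $u$ is a viscosity solution.

The next lemma describes the singularity in all four cases.

LEMMA 3.2. *In each example there are $\beta>0$ and $\mu\in\mathbb R$ such that*

$$\Phi(\pi/2-t)=-\beta t_+^\alpha+\mu t^2+o(|t|^\alpha)\qquad\text{as }t\to0. \tag{8}$$

*Moreover, for all $x'$ and all integers $k\ge1$,*

$$\Big|\int_{\mathbb T}u(x_1,x')e^{-ikx_1}\,dx_1\Big|\le Ck^{-1-\alpha}. \tag{9}$$

*Proof.* In Example 1, $\Phi(\pi/2-t)=-t|t|/2+o(t^2)$, so (8) holds with $\beta=1$ and $\mu=1/2$. In the other examples it holds with $\beta=1/\alpha$ and $\mu=0$.

For (9), we must bound the $k$th Fourier coefficient of $v=F(s)\partial_1s$ in the variable $x_1$ by $Ck^{-\alpha}$. If $\alpha=1$, then $v$ has bounded variation, uniformly in $x'$. If $\alpha=2$, the same is true of $\partial_1v$. This settles these two cases.

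Otherwise, let $r$ be the distance along the line to the nearest zero of $G$. Then $|v|\le Cr^{\alpha-1}$ and $|\partial_1^2v|\le Cr^{\alpha-3}$. Splitting at $r=2t$, we find that the centered second difference of $v$ with step $t$ has $L^1$ norm at most $Ct^\alpha$. For $t=\pi/k$ this difference multiplies the $k$th coefficient by $-4$. □

## 4. Error estimates from below.

Fix one of the four examples. We first show that a small space cannot reproduce the high frequencies of many translates of $u$. We then show that a near minimizer of (1) must reproduce them.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$, compactly supported in $\{1<\zeta_1<3,\ |\zeta'|<1\}$ and equal to $1$ for $|\zeta-2e_1|\le1/2$. Let $\psi$ be the Schwartz function with $\int\psi(y)e^{-i\zeta\cdot y}dy=\chi(\zeta)$. For real $K\ge2$ put

$$\Pi w(x)=\sum_{k\in\mathbb Z^n}\chi(k/K)\hat w(k)e^{ik\cdot x}=\int_{\mathbb R^n}\psi(y)\,w(x-y/K)\,dy.$$

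By the choice of support,

$$K\|\Pi w\|_2\le\|\Pi\partial_1w\|_2,\qquad \|\Pi Dw\|_2\le\sqrt2\,\|\Pi\partial_1w\|_2. \tag{10}$$

**4.1. Counting dimensions.**

PROPOSITION 4.1. *There is $\tau_0>0$ such that, for all large $K$ and every trial space $W$ of dimension at most $N$, the set*

$$E=\Big\{a\in\mathbb T^n:\ \min_{\phi\in W}\|\Pi(\phi-u_a)\|_2\le\tau_0K^{-\alpha-1/2}\Big\}$$

*has measure at most $CNK^{-n}$.*

*Proof.* 1. Let $f=\Pi\sigma$. From (4), (9), and Parseval's identity,

$$\max_k|\hat f(k)|^2\le CK^{1-n},\qquad \|f\|_2\le C_0K^{1/2},\qquad \|\Pi u\|_2\le CK^{-\alpha-1/2}. \tag{11}$$

2. We claim that, for some $c_0>0$ and all large $K$,

$$|\langle\Pi u,f\rangle|\ge2c_0K^{-\alpha}. \tag{12}$$

Let $\Psi=\psi*\psi$. All its moments vanish, so

$$K^\alpha\langle\Pi u,f\rangle=K^\alpha\int\Pi^2u\,d\sigma=\int\!\!\int_{\mathbb R^n}\Psi(y)\,K^\alpha U(x-y/K)\,dy\,d\sigma(x).$$

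For $x\in\Sigma$ put $\nu=Ds(x)$. By (8), $K^\alpha U(x-y/K)$ converges to $-\beta(\nu\cdot y)_+^\alpha$ plus a polynomial in $y$. It is bounded by $C(1+|y|)^2$, because $|\Phi(\pi/2-t)|\le C(|t|^\alpha+t^2)$ for all $t$. Dominated convergence therefore applies, and the polynomial contributes nothing.

The image of $\Psi(y)\,dy$ under $y\mapsto\nu\cdot y$ has Fourier transform $\chi(\tau\nu)^2$, which is supported in $\tau>0$. Fourier inversion and the identity $\int_0^\infty t^\alpha e^{-(\epsilon-i\tau)t}dt=\Gamma(1+\alpha)(\epsilon-i\tau)^{-1-\alpha}$, with $\epsilon\downarrow0$, give

$$\int\Psi(y)(\nu\cdot y)_+^\alpha\,dy=\frac{\Gamma(1+\alpha)\,e^{i\pi(1+\alpha)/2}}{2\pi}\int_0^\infty\chi(\tau\nu)^2\,\tau^{-1-\alpha}\,d\tau .$$

The last integral is positive because $\chi(2\nu)=1$, and the factor in front does not depend on $x$. So $K^\alpha\langle\Pi u,f\rangle$ has a nonzero limit, which proves (12).

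3. Take $\tau_0=c_0/C_0$. Let $Z$ be the complex span of $\Pi W$, and let $\pi_Z$ be the orthogonal projection onto $Z$. If $a\in E$, then by (11) and (12) there is $z\in Z$ with

$$|\langle z,f_a\rangle|\ge c_0K^{-\alpha},\qquad \|z\|_2\le CK^{-\alpha-1/2}.$$

Hence $\|\pi_Zf_a\|_2^2\ge cK$. On the other hand, for an orthonormal basis $(z_j)$ of $Z$,

$$\int_{\mathbb T^n}\|\pi_Zf_a\|_2^2\,da=\sum_j\sum_k|\hat z_j(k)|^2|\hat f(k)|^2\le CNK^{1-n}.$$

Therefore $|E|\le CNK^{-n}$. □

**4.2. Near minimizers.** We begin with the coercive examples.

PROPOSITION 4.2. *In Examples 1–3, let $0<\epsilon\le1/2$ and $\delta=\epsilon\log(1/\epsilon)$. If $\phi$ is periodic and Lipschitz and $H(P+D\phi,x)\le\epsilon$ almost everywhere, then*

$$\|\Pi(\phi-u)\|_2\le C\big(\delta K^{-1/2}+\delta^{1-1/\alpha}K^{-2}\big).$$

*Proof.* Put

$$w=\phi-u,\qquad p=P+D\phi,\qquad \xi=B\cdot p,\qquad R=B\cdot Dw=\xi-F(s).$$

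Coercivity gives $|Dw|\le C$. Note also that $|\xi|\le|p|/|Ds|$.

1. We claim that, almost everywhere,

$$R\le C\min\{1,\ \epsilon/|\sin2s|\}. \tag{13}$$

We may assume $R>0$. In Example 1 we have $|\sin2s|\,R=2FR\le\xi^2-F^2\le C\epsilon$.

In Examples 2 and 3 we have $\kappa(\xi)-G\xi\le\epsilon$. If $G<0$, then $F=0$, and so $|G|R\le\epsilon$. If $G>0$, then $F>0$ and $\kappa(F)=GF$. Since $\kappa(r)/r^2$ is nondecreasing,

$$\epsilon\ge G\xi^2/F-G\xi\ge GR.$$

As $|\sin2s|\le2|G|$, this proves (13).

2. The function $w\circ X$ is Lipschitz and periodic in $t$, and $\partial_t(w\circ X)=R\circ X$ almost everywhere. Thus $R$ has mean zero on almost every orbit. By (13) and Lemma 3.1,

$$\int_{\mathbb T}|R(X(t,y))|\,dt=2\int_{\mathbb T}R_+(X(t,y))\,dt\le C\delta\qquad\text{for almost every }y.$$

Since $X$ is a diffeomorphism, it follows that $\|R\|_1\le C\delta$, and that the integral of $|R|$ over any cube of side $1/K$ is at most $C\delta K^{1-n}$.

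The first bound gives $\|\Pi R\|_1\le C\delta$. Summing the second over a tiling of $\mathbb R^n$ by such cubes, against the rapidly decreasing kernel $K^n\psi(K\,\cdot)$, gives $\|\Pi R\|_\infty\le C\delta K$. Hence

$$\|\Pi R\|_2\le C\delta K^{1/2}. \tag{14}$$

3. Next,

$$\|Dw\|_2\le C\delta^{1-1/\alpha}. \tag{15}$$

For $\alpha=1$ this is the Lipschitz bound. For $\alpha>1$, the vector $D_pH(DU,x)$ is a bounded multiple of $B$. So (2) gives $\theta|Dw|^m\le\epsilon+C|R|$. Integrating, and using $m\ge2$, we obtain (15).

4. Since $B$ is Lipschitz,

$$|\Pi R(x)-B(x)\cdot\Pi Dw(x)|\le\frac CK\int|y|\,|\psi(y)|\,|Dw(x-y/K)|\,dy .$$

The right-hand side has $L^2$ norm at most $CK^{-1}\|Dw\|_2$. By (10) and $|B-e_1|\le1/9$,

$$\tfrac12K\|\Pi w\|_2\le\|B\cdot\Pi Dw\|_2\le\|\Pi R\|_2+CK^{-1}\|Dw\|_2 .$$

Now insert (14) and (15). □

In Example 4 the gradient of a near minimizer is not bounded, and it may concentrate in a very thin layer around $\{G=0\}$. However, a finite dimensional space can supply such layers for only a few translates.

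PROPOSITION 4.3. *In Example 4, let $K\ge4$, $1\le N\le K^n$, and $\dim W\le N$. For all $a$ outside a set of measure $CNK^{-n}$, the following holds. If $\epsilon>0$, $\phi\in W$, and $H_a(P+D\phi,x)\le\epsilon$ almost everywhere, then*

$$\|\Pi(\phi-u_a)\|_2\le CK^{-1/2}\big(\epsilon\log K+K^{-1}\big).$$

*Proof.* 1. We use the norm

$$\|z\|_*^2=\int_{\mathbb T^{n-1}}\Big(\int_{\mathbb T}|z|\,dx_1\Big)^2dx'.$$

By Auerbach's lemma, the space $Y=\mathbb R+\partial_1W$ has a basis of unit vectors $z_j$ whose coefficient functionals have norm one. Put $\omega=\sum_j|z_j|$. Then $\|\omega\|_*\le N+1$, and $|z|\le\|z\|_*\,\omega$ for all $z\in Y$.

Let $t=N^{-1}K^{-n-2}$ and $S_a=\{|G_a|<t\}$. Each point $x$ belongs to $S_a$ for a set of $a$ of measure at most $Ct$. Therefore

$$\int\|\omega1_{S_a}\|_*^2\,da\le\int\!\!\int\Big(\int\omega\,dx_1\Big)\Big(\int\omega1_{S_a}\,dx_1\Big)dx'\,da\le CtN^2.$$

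By Chebyshev's inequality, $\|\omega1_{S_a}\|_*\le1/K$ outside a set of measure $CNK^{-n}$. Fix $a$ with this property.

2. Consider (7) as a convex function of $\xi$. If $G>0$, it vanishes at $\xi=F(s)$, where its slope is $G(\gamma'(1)-1)\ge G$. If $G<0$, it is at least $|G|\xi$. In both cases $H\le\epsilon$ implies $\xi-F(s)\le\epsilon/|G|$.

Put $z=P_1+\partial_1\phi\in Y$ and $R=\partial_1(\phi-u_a)=z-(\partial_1U)_a$. Outside $S_a$ we use the bound $R_+\le C\epsilon/|G_a|$ just obtained. On $S_a$ we use $R_+\le|z|\le\|z\|_*\,\omega$, which holds because $\partial_1U\ge0$.

The function $R$ has mean zero in $x_1$, and $\log(1/t)\le C\log K$. Hence

$$\|R\|_*=2\|R_+\|_*\le C\epsilon\log K+\frac2K\|z\|_*\le C\epsilon\log K+\frac2K\big(\|R\|_*+P_1\big).$$

Since $K\ge4$, we get $\|R\|_*\le C(\epsilon\log K+K^{-1})$.

3. Each Fourier coefficient of $R$ in $x_1$ is bounded by $\int|R|\,dx_1$, and $\Pi$ retains $O(K)$ of them. Thus $\|\Pi R\|_2\le CK^{1/2}\|R\|_*$, and (10) completes the proof. □

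**4.3. The lower bound.**

THEOREM 4.4. *Let $n\ge1$ and $0<\alpha\le2$, and let $(H,P)$ be the pair of type $\alpha$ constructed in section 3. There are $c,C>0$ such that, for all $N\ge1$, all $K\ge2$, and every trial space $W$ of dimension at most $N$,*

$$\Big|\Big\{a\in\mathbb T^n:\ \mathcal E(H_a,P;W)\le\frac{c}{K^\alpha\log K}\Big\}\Big|\le\frac{CN}{K^n}. \tag{16}$$

*In particular, there is $c'>0$ such that, for $N\ge2$ and every such $W$,*

$$\mathcal E(H_a,P;W)\ge c'\,\frac{N^{-\alpha/n}}{\log N} \tag{17}$$

*on a set of translations $a$ of measure at least $1/2$.*

*Proof.* The error is an infimum of continuous functions of $a$, so the set in (16) is measurable. By enlarging $C$, we may assume that $K$ is large and $N\le K^n$.

Let $a$ belong to this set, and put $\epsilon=2cK^{-\alpha}/\log K$. Some $\phi\in W$ satisfies $H_a(P+D\phi,x)\le\epsilon$ almost everywhere. For large $K$ we have $\epsilon\log(1/\epsilon)\le6cK^{-\alpha}$.

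If $\alpha\ge1$, apply Proposition 4.2 to $\phi(\cdot+a)$. If $\alpha<1$, apply Proposition 4.3, after discarding its exceptional set. In either case

$$\|\Pi(\phi-u_a)\|_2\le\big(C_1c+o(1)\big)K^{-\alpha-1/2}\qquad\text{as }K\to\infty,$$

uniformly in $a$ and $W$, with $C_1$ independent of $c$. Choose $c=\tau_0/(2C_1)$. Then (16) follows from Proposition 4.1.

To obtain (17), assume $C\ge2^n$ and take $K=(2CN)^{1/n}$. □

Given any sequence of spaces $W^{(N)}$ with $\dim W^{(N)}\le N$, Fatou's lemma now shows that a single translate satisfies (17) for infinitely many $N$. Since $\alpha$ may be arbitrarily small, no choice of spaces gives one positive order of convergence for all smooth convex Hamiltonians with a solvable cell problem.

## 5. Optimal errors.

**5.1. The mechanical example.** For Example 1 the logarithm in (17) is part of the true rate.

THEOREM 5.1. *For the pair $(H,P)$ of Example 1 and all $N\ge2$,*

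$$c\,\frac{N^{-2/n}}{\log N}\le\inf_{\dim W\le N}\ \sup_{a\in\mathbb T^n}\mathcal E(H_a,P;W)\le C\,\frac{N^{-2/n}}{\log N}.$$

*The upper bound is attained by spaces of trigonometric polynomials.*

*Proof.* The lower bound is (17). For the upper bound it suffices to find, for each large integer $K$, a trigonometric polynomial $\phi$ of degree $O(K)$ with $H(P+D\phi,x)\le C/(K^2\log K)$.

1. In one variable, let

$$q_0(t)=\sin t\,\big(J_K*\operatorname{sgn}\sin\big)(t),\qquad q_1(t)=\sum_{1\le2^j\le K}\frac{\sin^2(2^jt)}{2^j\sin^2t}.$$

Both are trigonometric polynomials of degree at most $2K$. We have $|q_0|\le|\sin t|$. The mean of $q_0$ is $\frac2\pi\hat J_K(1)$, and $0\le1-\hat J_K(1)\le CK^{-2}$ by (3).

Each term of $q_1$ is a Fejér kernel in the variable $2t$. It has mean one and is at most $\min\{2^j,\,2^{-j}/\sin^2t\}$. Hence the mean of $q_1$ is at least $\log_2K$, and $0\le q_1\le\min\{2K,\,4/|\sin t|\}$.

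Choose $\epsilon\ge0$ so that $q=q_0+\epsilon q_1$ has mean $2/\pi$. Then $\epsilon\le C/(K^2\log K)$, and

$$q^2\le\sin^2t+8\epsilon+4\epsilon^2K^2\le\sin^2t+\frac{C}{K^2\log K}.$$

2. Apply the formulas (5) to $\tilde F(t)=\frac12q(2t)$. This function has the same mean as $F$, so it gives the same $P$. The resulting periodic function $\tilde u$ has bounded gradient, uniformly in $K$, and

$$H(P+D\tilde u,x)=\tfrac12|Ds|^2\big(\tilde F(s)^2-F(s)^2\big)\le\frac{C}{K^2\log K}.$$

3. We can write $\tilde u=(s-x_1)/\pi+\sum_{|j|\le4K}c_je^{ijs}$ with $|c_j|\le C$. The function $s-x_1$ has a bounded holomorphic extension to a fixed complex strip around $\mathbb T^n$. In that strip $|\tilde u|\le e^{CK}$, so the Fourier coefficients of $\tilde u$ are bounded by $e^{CK-c|k|}$.

For a large fixed $L$, truncating the series at degree $LK$ therefore changes $D\tilde u$ by $O(e^{-K})$ uniformly. The truncation is the required $\phi$. □

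**5.2. One Hamiltonian and many values of $P$.** Let $Q\subset\mathbb R^n$ be a closed cube of dimension $d\ge1$, and define

$$E_N(H,Q)=\inf_{\dim W\le N}\ \sup_{P\in Q}\mathcal E(H,P;W).$$

The space may now depend on $H$ in any way. It was pointed out in [GO04, section 3.3] that convexity transfers accuracy from some values of $P$ to others. The next proposition makes that observation quantitative.

PROPOSITION 5.2. *If $H$ is continuous and convex in $p$, then $E_N(H,Q)\le CN^{-2/d}$.*

*Proof.* The functions $\bar H\le\bar H_W$ are convex and bounded above by $\max_xH(\cdot,x)$. Testing at a critical point of $\phi$ gives $\bar H(0)\ge\min_xH(0,x)$. Hence both functions are finite on $\mathbb R^n$, and $\bar H_W$ is Lipschitz on $Q$ with a constant independent of $W$.

We may assume that $N$ is large. By a theorem of Bronshteyn and Ivanov [BI75], a convex body in $\mathbb R^{d+1}$ lies within Hausdorff distance $CN^{-2/d}$ of the convex hull of $N$ of its points. Apply this to

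$$\{(P,t):\ P\in Q,\ \bar H(P)\le t\le1+\max_Q\bar H\},$$

and call the points $(P_j,t_j)$. Choose $\phi_j\in C^1(\mathbb T^n)$ with $H(P_j+D\phi_j,x)\le t_j+N^{-2/d}$, and let $W$ be their span.

By convexity, $\bar H_W(P)\le t+N^{-2/d}$ at every point $(P,t)$ of the convex hull. Every point $(P,\bar H(P))$ with $P\in Q$ is within $CN^{-2/d}$ of this hull. The Lipschitz bound completes the proof. □

The exponent $2/d$ cannot be improved in general, even for analytic, uniformly convex Hamiltonians. To see this, we turn the translation $a$ into a conserved momentum.

THEOREM 5.3. *Let $V$ be the potential of Example 1 on $\mathbb T^d$, and let $\Lambda=1+\|D^2V\|_\infty$. On $\mathbb T^{2d}$, with coordinates $(x,y)$ and momenta $(p,q)$, let*

$$\mathcal H(p,q,x,y)=\tfrac12|p|^2+\tfrac\Lambda2|q|^2+V(x-q),\qquad Q=\{e_1/\pi\}\times[0,2\pi]^d .$$

*Then $\mathcal H$ is real analytic and uniformly convex in $(p,q)$, and for $N\ge2$,*

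$$c\,\frac{N^{-2/d}}{\log N}\le E_N(\mathcal H,Q)\le C\,\frac{N^{-2/d}}{\log N}.$$

*Proof.* The Hessian of $\mathcal H$ in $(p,q)$ is bounded and is at least the identity. Let $(H,P)$ be the pair of Example 1 on $\mathbb T^d$. For a Lipschitz function $\phi$ on $\mathbb T^{2d}$, put $\bar\phi(x)=\int\phi(x,y)\,dy$. Since $\mathcal H$ does not depend on $y$, Jensen's inequality gives

$$\operatorname*{esssup}_{x,y}\mathcal H(P+D_x\phi,\,a+D_y\phi,\,x,y)\ \ge\ \tfrac\Lambda2|a|^2+\operatorname*{esssup}_xH_a(P+D\bar\phi,x),$$

with equality if $\phi$ is independent of $y$. It follows that $\bar{\mathcal H}(P,a)=\frac\Lambda2|a|^2$, and that

$$\mathcal E\big(\mathcal H,(P,a);W\big)\ge\mathcal E(H_a,P;\overline W),\qquad \overline W=\{\bar\phi:\phi\in W\}.$$

Here $\dim\overline W\le\dim W$, and the two errors are equal when $W$ consists of functions of $x$ alone. Thus $E_N(\mathcal H,Q)$ is exactly the quantity estimated in Theorem 5.1, with $n=d$. □
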